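# On the maximum number of factors in mixed-level supersaturated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supersaturated design is usually required to have no fully aliased columns. For factors with more than two levels this requirement is too weak: two columns may still share a main-effect contrast, and then even a single active factor cannot always be identified. We determine exactly how many factors of each level size a balanced $n$-run design can carry if every two factors are to be jointly estimable. The result holds for all run sizes and all sets of level sizes, provided every level is replicated at least $d_0$ times, where $d_0$ is a large absolute constant. For $q$-level factors the maximum is $\binom{n-1}{n/q-1}$. Equivalently, for every $d\ge d_0$ and every multiple $n$ of $d$, the complete $d$-uniform hypergraph on $n$ points has a 1-factorization in which any two 1-factors have a connected union. For $d=2$ this statement is Kotzig's conjecture, which we do not settle. Under the same proviso, the designs can be made both $E(f_{\mathrm{NOD}})$- and $\chi^2$-optimal when the numbers of factors are maximal, or when they satisfy divisibility conditions and stay a polynomial in $n$ away from both ends of their ranges. The proofs are probabilistic.

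## 1. Introduction

A supersaturated design (SSD) has more main-effect parameters than runs. It is used to screen many factors when few of them are expected to be active. The subject goes back to Booth and Cox (1962) and was revived by Lin (1993) and Wu (1993). Lin (1995) asked how many two-level factors a given number of runs can accommodate. For mixed-level SSDs the standard criteria are $E(f_{\mathrm{NOD}})$ [Fang, Lin and Liu (2003)] and $\chi^2$ [Yamada and Matsui (2002)]. Both average over pairs of columns, so an optimal design may contain a pair that cannot be told apart. Xu and Wu (2005) and Sun, Lin and Liu (2011) therefore constructed optimal SSDs without fully aliased columns.

For qualitative factors with three or more levels, this does not remove the difficulty. The columns $(0,0,1,1,2,2)'$ and $(0,0,1,2,1,2)'$ are not fully aliased. Yet if the response changes only at level 0, no analysis can decide which factor is responsible. To identify one active factor whatever its effect, every two factors must be jointly estimable [cf. Srivastava (1975)].

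This paper finds all parameters for which balanced designs with this property exist, assuming that each level appears at least $d_0$ times for a large absolute constant $d_0$. Simple counting inequalities turn out to be both necessary and sufficient. Subject to divisibility, the designs can also be made optimal over nearly the whole feasible range.

Section 2 gives notation. Section 3 contains the existence theorems, examples and an outline of the construction. Section 4 treats optimality. Section 5 compares the results with earlier work. All proofs are in the Appendix.

## 2. Preliminaries

Let $F(n,q_1^{m_1}\cdots q_l^{m_l})$ denote a design with runs $[n]=\{1,\ldots,n\}$ and $m_i$ factors at $q_i\ge2$ levels. All designs are balanced. Up to the names of its levels, a $q$-level column is thus a partition of $[n]$ into $q$ *level sets* of size $d=n/q$. We call $d$ its *replication*. Two columns are fully aliased if they give the same partition.

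The *induced matrix* of a column is the $n\times q$ matrix of indicator vectors of its level sets. A *union* of a column is a nonempty proper subset of $[n]$ made up of level sets of that column. In particular, each level set is a union.

A balanced column with replication $d$ is a 1-factor, or perfect matching, of the complete $d$-uniform hypergraph $K_n^{(d)}$. A *1-factorization* is a partition of all $d$-subsets of $[n]$ into 1-factors. It is *connected* if any two of its 1-factors together form a connected hypergraph.

For columns $f,g$ with $q,q'$ levels, let $n_{ab}$ count the runs with level combination $(a,b)$, and put
$$f_{\mathrm{NOD}}(f,g)=\sum_{a,b}\Bigl(n_{ab}-\frac{n}{qq'}\Bigr)^2 .$$
Then $E(f_{\mathrm{NOD}})$ is the average of $f_{\mathrm{NOD}}$ over all pairs of columns, and $\chi^2$ is the sum of $qq'f_{\mathrm{NOD}}/n$. The two criteria are equivalent for symmetrical designs. Optimality always means minimality among all balanced designs with the same parameters.

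The *coincidence number* of two runs is the number of columns in which they agree. Counting each such column with weight equal to its number of levels gives the *natural weighted coincidence number*. A design is *equidistant* if all its coincidence numbers are equal.

**Lemma 1.** (a) [Fang et al. (2004).] *A design whose coincidence numbers differ by at most one is $E(f_{\mathrm{NOD}})$-optimal.*

(b) [Li, Liu and Zhang (2004).] *A design with constant natural weighted coincidence numbers is $\chi^2$-optimal.*

## 3. Main results

### 3.1. Equivalent conditions for two columns to share a contrast

The following is the classical connectedness criterion for a two-way layout.

**Lemma 2.** *For two columns with $q_1,q_2$ levels and induced matrices $X_1,X_2$, the following are equivalent:*

(i) *the main effects of both factors are jointly estimable, that is, $\operatorname{rank}(X_1,X_2)=q_1+q_2-1$;*

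(ii) *the column spaces of $X_1$ and $X_2$ have no nonconstant vector in common;*

(iii) *the level sets of the two columns form a connected hypergraph;*

(iv) *the two columns have no union in common.*

Call a design *pair-estimable* if every two of its columns satisfy these conditions. By (ii), this holds exactly when the mean response always determines a single active factor. Its failure means that a canonical correlation between two factors, in the sense of Grömping and Xu (2014), equals one. For two-level designs, pair-estimability is the same as having no fully aliased columns.

### 3.2. Symmetrical SSDs

**Theorem 1.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $q\ge2$ and $n=qd$. A pair-estimable $F(n,q^m)$ exists if and only if*
$$m\le\binom{n-1}{d-1}.\tag{1}$$
*Equivalently, $K_n^{(d)}$ has a connected 1-factorization.*

Condition (1) is necessary for every $d$, since the $qm$ level sets must be distinct. Sufficiency is the substance of the theorem. No relation between $q$ and $d$ is assumed. The same constant $d_0$ is used throughout the paper.

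**Example 1.** The table compares (1) with some of the equidistant source designs in Table 5 of Sun, Lin and Liu (2011). In the first five cases the largest listed design must contain two factors with a common contrast. These replications are small, so only the necessity of (1) applies to them.

| $(n,q)$ | (6,3) | (8,4) | (9,3) | (10,5) | (12,6) | (15,5) |
|---|---|---|---|---|---|---|
| Maximum without full aliasing | 15 | 105 | 280 | 945 | 10395 | 1401400 |
| Largest listed source design | 15 | 42 | 48 | 36 | 33 | 91 |
| Bound (1) | 5 | 7 | 28 | 9 | 11 | 91 |

### 3.3. Mixed-level SSDs

Theorem 1 is a case of the following completion theorem. It says that however the factors with more than $q$ levels have been chosen, the remaining $d$-sets can be used up without waste.

**Theorem 2.** *Let $d\ge d_0$, $q\ge 2$ and $n=qd$. Let $H$ be a pair-estimable $n$-run design, possibly empty, whose replications lie between $d_0$ and $d$, and which has at most $\binom n{\lfloor d/2\rfloor}$ columns of replication $d$. Then $q$-level columns can be added to $H$ so that the design remains pair-estimable and every $d$-subset of $[n]$ is a union of exactly one column.*

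**Theorem 3.** *Let $2\le q_1<\cdots<q_l$ be divisors of $n$ with $d_i=n/q_i\ge d_0$. A pair-estimable $F(n,q_1^{m_1}\cdots q_l^{m_l})$ exists if and only if, for $i=1,\ldots,l$,*
$$m_i\le m_i^*:=\frac1{q_i}\Biggl[\binom n{d_i}-\sum_{j>i,\ q_i\mid q_j}m_j\binom{q_j}{q_j/q_i}\Biggr].\tag{2}$$

Thus two level sizes compete only if one divides the other.

**Example 2.** Let $6\mid n$ and $n\ge6d_0$. A pair-estimable $F(n,2^a3^b6^c)$ exists exactly when
$$6c\le\binom n{n/6},\qquad 3b+15c\le\binom n{n/3},\qquad 2a+20c\le\binom n{n/2}.$$

### 3.4. The construction method

The new columns must use each available $d$-set exactly once and each larger union at most once. We build them in four steps.

1. Set aside a sparse random *reserve* of $d$-sets, in which every available $d$-set can be completed to a column in many ways.
2. Build an *absorber*. This is a family of $d$-sets that can be arranged into columns together with any part of the reserve that covers all runs equally often.
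3. Arrange nearly all other $d$-sets into columns. An entropy argument shows that a random sample of these sets is close to a shuffled list of the level sets of independent random columns.
4. Complete the few sets left over from the reserve, and let the absorber take the rest of the reserve.

## 4. Optimality of the resulting designs

Over nearly all of the region (2), pair-estimability costs nothing in the usual criteria.

**Theorem 4.** (a) *Let $q\ge3$, $d\ge d_0$ and $n=qd$. For every $m$ with*
$$n^{22}\le m\le\binom{n-1}{d-1}-n^{22},$$
*there is a pair-estimable $F(n,q^m)$ whose coincidence numbers differ by at most one.*

(b) *In the setting of Theorem 3, suppose that for each $i$ either $m_i=m_i^*$, or*
$$n^{22}\le m_i\le m_i^*-n^{22},\qquad (n-1)\mid m_i(d_i-1),\qquad m_id_i\text{ is even if }q_i=2 .$$
*Then there is a pair-estimable $F(n,q_1^{m_1}\cdots q_l^{m_l})$ in which, for each $i$, the $q_i$-level columns form an equidistant design.*

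*All these designs are both $E(f_{\mathrm{NOD}})$- and $\chi^2$-optimal.*

The divisibility conditions in (b) are necessary for equidistance. Indeed, the common coincidence number must be $m_i(d_i-1)/(n-1)$, and three binary words cannot be pairwise at odd distance.

## 5. Discussion and concluding remarks

We compare the results and methods with earlier work.

(a) Sun, Lin and Liu (2011) characterized full aliasing in Kronecker sums and obtained many explicit optimal designs of practical size. Their columns of $q_1q_2$ levels are products of two source columns. Two products with a source column in common share all its contrasts, so those designs are not pair-estimable. For prime $q$, the Kronecker sums of $(0,\ldots,q-1)'$ with the vectors of $\mathbb Z_q^d$ that begin with 0 are pair-estimable. They give $q^{d-1}$ columns, which falls short of (1) by a factor exponential in $d$.

(b) Baranyai (1975) proved that $K_n^{(d)}$ has a 1-factorization whenever $d\mid n$. This gives Theorem 1 for $q\le3$, where every union is a level set or the complement of one. Bahmanian (2014) partitioned $K_n^{(d)}$ into connected regular factors. That result constrains disjoint groups of edges, whereas Theorem 1 constrains every pair of 1-factors. Cheng, Glock and Lane (2026) study 1-factorizations of dense regular hypergraphs.

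(c) For $d=2$, attaining (1) is the perfect 1-factorization conjecture of Kotzig (1964). Cheng and Sgueglia (2026) proved an asymptotic version. Connected 1-factorizations of hypergraphs were introduced by Davies, Maenhaut and Mitchell (2023). Maenhaut, Mitchell and Puskás (2023) obtained them for $d=3$ and $n=2^p+1$ with $p$ an odd prime. We know of no other earlier infinite family with $d\ge3$ and $q\ge4$.

(d) The plan in Section 3.4 is the absorption method for designs, as developed by Keevash (2014), Glock et al. (2023) and Delcourt and Postle (2024). Lemma 8 is a form of the regularity boosting of Glock et al. (2023). Linking small absorbers along a sparse template follows Montgomery (2019) and, for zero-sum sets, Müyesser and Pokrovskiy (2025). For probabilistic existence proofs of block designs and orthogonal arrays without pairwise constraints, see Kuperberg, Lovett and Peled (2017).

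(e) Approximate packings that avoid conflicts are usually obtained by the nibble method [Delcourt and Postle (2022), Glock et al. (2024)]. Those theorems assume bounded uniformity, whereas here both $q$ and $d$ may grow. Lemma 9 instead combines an entropy bound in the spirit of Luria (2017) with the transportation inequality of Marton (1986).

The results have three limitations. First, $d_0$ is large and we have not computed it, so the theorems do not supply designs of practical size. Replications below $d_0$ remain open. Second, pair-estimability excludes complete confounding but not high correlation. Third, a design attaining (1) with $q\ge3$ always has three factors that are not jointly estimable. To see this, split the union of two level sets of one column in a different way. The corresponding maximum for three or more factors is a natural next question.

## Appendix: Proofs

**Proof of Lemma 2.** Both column spaces contain the constants, so (i) and (ii) are equivalent. A vector lies in both spaces exactly when it is constant on each component of the hypergraph. The common unions are the nonempty proper subsets of $[n]$ made up of components. ∎

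### A.1. Conventions and tools

In Sections A.1–A.6 we assume $q\ge3$ and take $H$ as in Theorem 2. A *column* means a balanced $q$-level partition unless stated otherwise. Let $\mathcal V$ be the family of all $d$-subsets of $[n]$, and let $\mathcal V_0$ consist of those that are not unions of a column of $H$. Put
$$N=\binom nd,\qquad N'=\binom{n-d}d,\qquad N_U=\binom n{|U|},\qquad\theta=\frac1{q-1}.$$

A list of $d$-sets is *regular* if all runs lie in equally many of its members. The family $\mathcal V_0$ is regular, because the $d$-element unions of each column of $H$ form a regular family and these families are disjoint.

All estimates are for $d_0\to\infty$, uniformly in $d\ge d_0$, $q$ and $H$. A quantity is *negligible* if it is at most $q^{-cd}$ for an absolute constant $c>0$. We have $q^{d/2}\le N'\le N\le q^{2d}$ and $n=N^{o(1)}$. Hence a negligible quantity remains negligible when multiplied by $n^{O(1)}$ or by $N^{o(1)}$. We write $(a)_k=a(a-1)\cdots(a-k+1)$ and often use
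$$\binom{at}{bt}\ge\binom ab^t,\qquad (a)_k\ge a^{k/2}\quad(k\le a).\tag{3}$$

A union of a column is *composite* if it consists of $j$ level sets with $2\le j\le q-2$. Two columns *clash* if they share a composite union. Thus two columns have a common union exactly when they clash or share a level set.

Let $u$ be the uniform distribution on columns. Let $u_A$ be the uniform distribution on the columns *through* $A$, meaning those with $A$ as a level set. Then $u$ is the average of the $u_A$. For a measure $\pi$ on columns, $\pi(U)$ denotes the mass of the columns having $U$ as a union.

We use the following known results.

**(T1)** *Chernoff's bound.* A sum $\Sigma$ of independent variables with values in $[0,t]$ satisfies $\Pr(\Sigma>2E\Sigma+n^2t)\le e^{-n^2}$.

**(T2)** *The Kneser spectrum* [Lovász (1979)]. Consider the walk that moves from a $k$-subset of a $v$-set, $v>2k$, to a uniformly chosen disjoint $k$-subset. For $0\le j\le k$ it has an eigenspace $E_j$ of dimension $\binom vj-\binom v{j-1}$, with eigenvalue $(-1)^j(k)_j/(v-k)_j$. Here $E_0$ consists of the constants, and $E_1$ is spanned by the functions $A\mapsto1[i\in A]-k/v$.

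We write $P$ for this walk on $\mathcal V$, and $\Pi$ for the orthogonal projection on $E_1$. The $j$th eigenvalue of $P$ has modulus at most $\theta^j$. By symmetry, the projection on each $E_j$ has constant diagonal.

**(T3)** *The local lemma* [in the form of Haeupler, Saha and Srinivasan (2011)]. Let finitely many bad events be determined by independent variables. For any event $B$, let $\Gamma(B)$ be the set of bad events other than $B$ that share a variable with $B$. Suppose $x(B)\in[0,1)$ and $\Pr(B)\le x(B)\prod_{C\in\Gamma(B)}(1-x(C))$ for all bad $B$. Then with positive probability no bad event occurs. Conditioning on this multiplies the probability of any event $B$ by at most $\prod_{C\in\Gamma(B)}(1-x(C))^{-1}$.

**(T4)** [Marton (1986).] A law on sequences of length $M$ with relative entropy $D$ with respect to a product law can be coupled with that law at expected Hamming distance at most $\sqrt{MD/2}$.

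**(T5)** [Haxell (2001).] Let the vertices of a graph be partitioned into classes, and suppose that no independent set meets every class. Then there are a nonempty set $J$ of classes and a set $T$ of at most $2(|J|-1)$ vertices such that every vertex in a class of $J$ lies in $T$ or has a neighbor in $T$.

**(T6)** [Beneš (1965).] For $K\ge2$ a power of two, there is a directed network with $K$ inputs, $K$ outputs, $K(2\log_2K+1)$ vertices and in- and out-degrees at most two, in which any $k$ inputs can be joined to any $k$ outputs by vertex-disjoint paths.

**Lemma 3.** (a) *For any $A\in\mathcal V$ and any column $Y$, the $u_A$-probability of a clash with $Y$ is negligible.*

(b) *The ratio $|\mathcal V\setminus\mathcal V_0|/N'$ is negligible. So is the probability of sharing a union with $H$, under $u$ and under $u_A$ for any $A\in\mathcal V_0$.*

(c) *For any column $Y$, the sum $N\sum_UN_U^{-1+o(1)}$ over its composite unions is negligible.*

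**Proof.** By (3), a column of any replication at least $d_0$ has at most $\binom nk^{1/d_0}$ unions of size $k$. In particular, $u(U)\le N_U^{-1+o(1)}$.

Unions come in complementary pairs. So apart from $A$ and its complement, it suffices to consider $U\supset A$ with $|U|=jd$ and $2\le j\le q-1$. Put $B_j=\binom{n-d}{(j-1)d}\ge N'$. Then $u_A(U)=\binom{q-1}{j-1}/B_j$ and $N_U\le NB_j\le B_j^5$. The $u_A$-probability of sharing such a union with a given column of replication at least $d_0$ is therefore at most $B_j^{-1+o(1)}$. Summing over $j$ gives (a).

Next we show that the following ratios are negligible:
$$\frac{\binom n{\lfloor d/2\rfloor}}{N'}\ (q\ge3),\qquad\frac{\binom n{\lfloor2d/3\rfloor}}{N'}\ (q\ge4),\qquad\frac N{\binom{n-d}{2d}}\ (q\ge6),\qquad\frac N{\binom n{2d}}\ (q\ge4).\tag{4}$$
Let $h(a,b)=a\log a-b\log b-(a-b)\log(a-b)$. By the entropy bounds for binomial coefficients, each ratio is at most $(n+1)e^{-d\delta(q)}$, where $\delta(q)$ is, respectively,
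$$h(q-1,1)-h(q,\tfrac12),\quad h(q-1,1)-h(q,\tfrac23),\quad h(q-1,2)-h(q,1),\quad h(q,2)-h(q,1).$$
At the smallest allowed $q$ these exceed $0.03$, $0.1$, $0.6$ and $0.5$. They increase with $q$, since $\partial h/\partial a=-\log(1-b/a)$. Each is asymptotic to a positive multiple of $\log q$. Hence $\delta(q)\ge c\log q$, as required.

The last ratio gives (c), which is vacuous for $q=3$.

For (b), note that $H$ has at most $\binom n{d'}$ columns of replication $d'$. At most $n\binom n{\lfloor d/2\rfloor}$ columns have $d'\le d/2$ or $d'=d$. Only these can have unions of size $d$, and the first ratio in (4) deals with them in both assertions.

If $d/2<d'<d$, a union of size $jd$ requires $d'\mid jd$ and $d'\mid(q-j)d$. For $d'=2d/3$ this forces $q\ge4$, and the second ratio applies. For any other $d'$ it forces $3\le j\le q-3$. Then $q\ge6$ and $B_j\ge\binom{n-d}{2d}$, so the third ratio applies. The assertion for $u$ follows by averaging over $A$. ∎

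### A.2. The reserve

Put $p_0=n^{-100}$ and $p=1-(1-p_0)^n\le n^{-99}$. Let the reserve $\mathcal R$ contain each member of $\mathcal V_0$ independently with probability $p$.

**Lemma 4.** *With probability $1-o(1)$, every $A\in\mathcal V_0$ has a probability distribution $\pi_A$ on the columns through $A$ with the following properties. Each column in its support has its other level sets in $\mathcal R$ and shares no union with $H$. Moreover,*
$$\pi_A(U)\le N_U^{o(1)}u_A(U)\quad\text{for all }U.\tag{5}$$

**Proof.** Let $s$ be the number of common parts of two independent uniform partitions of an $ad$-set into $d$-sets, and put $\sigma(a)=Ep_0^{-s}$. By (3),
$$E\binom sk=\binom ak(a)_k\Big/\prod_{i<k}\binom{(a-i)d}d\le a^{(2-d/2)k}.$$
Since $p_0^{-s}\le\sum_k\binom skp_0^{-k}$, the difference $\sigma(a)-1$ is negligible for $a\ge q^{1/4}$. For smaller $a$ we use $\sigma(a)\le p_0^{-a}$.

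Let $\mathcal R_0$ be a $p_0$-random subfamily of $\mathcal V$. Give a column $Y$ through $A$ the mass $\lambda(Y)=p_0^{1-q}u_A(Y)$ if its other level sets lie in $\mathcal R_0$, and mass zero otherwise. The total mass has mean one and negligible variance $\sigma(q-1)-1$.

Suppose $u_A(U)>0$ and $|U|=jd$. Let $a$ and $b$ be the numbers of level sets other than $A$ inside and outside $U$. Then $E\lambda(U)^2=\sigma(a)\sigma(b)u_A(U)^2$. Put
$$\gamma(U)=n^2\binom qj\sigma(a)\sigma(b).$$
If $a<q^{1/4}$, then $N_U\ge\binom qa^d\ge q^{3ad/4}$, so $p_0^{-a}=N_U^{o(1)}$. The same holds for $b$. Thus $\gamma(U)=N_U^{o(1)}$.

Delete every column having a union $U$ with $\lambda(U)>\gamma(U)u_A(U)$. The expected mass deleted is at most
$$\sum_U\frac{E\lambda(U)^2}{\gamma(U)u_A(U)}=\sum_U\frac{u_A(U)}{n^2\binom q{|U|/d}}\le\frac1n .$$
Also delete the columns that share a union with $H$. Their expected mass is negligible by Lemma 3(b). With probability at least $3/4$, mass at least $1/2$ remains, and normalizing it gives $\pi_A$.

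Finally, generate $\mathcal R$ by intersecting $\mathcal V_0$ with the union of $n$ independent copies of $\mathcal R_0$. The probability that some $A$ fails in all copies is at most $N4^{-n}$. ∎

By (5) and Lemma 3(c), there is a negligible $\tau$ such that for every column $Y$,
$$\sum_{A\in\mathcal V_0}\pi_A(\text{clash with }Y)\le\tau,\qquad u(\text{clash with }Y)\le\tau/N .\tag{6}$$

### A.3. Chains and gadgets

Write $S+a$ for $S\cup\{a\}$. Take distinct runs $a,b$ and $(d-1)$-sets $S,S'$ avoiding them. Let $S=S_0,S_1,\ldots,S_{4n}=S'$ be the Kneser walk on the $(d-1)$-subsets of $[n]\setminus\{a,b\}$, conditioned to end at $S'$. For $1\le i\le4n$, form a column from $S_{i-1}+a$, $S_i+b$ and a uniform partition of the other runs into $q-2$ *fillers*. These columns are state 0 of a *chain*. State 1 is obtained by interchanging $a$ and $b$.

The *private sets* of the chain are the fillers and the sets $S_i+a$, $S_i+b$ with $0<i<4n$. Each state uses every private set once. In addition, state 0 uses the *end sets* $S+a$ and $S'+b$, while state 1 uses $S+b$ and $S'+a$.

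**Lemma 5.** *For any $a,b,S,S'$ the following hold.*

(a) *A given $d$-set is private with probability at most $n^{O(1)}/N'$.*

(b) *The probability that some column of the chain clashes with a given column is negligible.*

(c) *Except with negligible probability, the private sets are distinct, no two columns of the same state clash, and, if the end sets lie in $\mathcal V_0$, no column shares a union with $H$.*

**Proof.** The walk has at most $2^{n-2}$ states, and its nontrivial eigenvalues have modulus at most $1/2$. So its transition probabilities over $n$ or more steps lie between $3/4$ and $5/4$ times the uniform probability.

Any two steps of the chain miss some interval of $n$ consecutive steps. The steps outside that interval have density at most 2 with respect to two independent unconditioned walks, started from $S$ and from $S'$. It therefore suffices to bound events involving one or two steps of these unconditioned walks.

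Fix a state and expose the walks step by step. Given the past, each new column has law $u_A$, where $A$ is an end set or an earlier private set. It has a given set other than $A$ as a level set with probability at most $q/N'$. Private sets created in the same step are distinct. All claims now follow from Lemma 3(a), (b) and a union bound. ∎

Next let $Z$ be a regular list of $kq\le5n^2$ sets. Its *gadget* is built as follows. Write $e_v$ for the $v$th unit vector and $1_A$ for the indicator vector of $A$.

1. For each $z\in Z$, independently draw a column from $u_z$. Call its other level sets *sources*.
2. Independently draw $(q-1)k$ columns from $u$. Call their level sets *targets*. Match each source $y$ to a target $y^*$ by a uniform bijection. Both lists cover every run $(q-1)k$ times.
3. Pair the runs of $y\setminus y^*$ with those of $y^*\setminus y$ at random, and exchange them in random order. If an exchange of $a$ for $b$ does not involve run 1, carry it out in two steps. When the current set avoids 1, replace $a$ by 1 and then 1 by $b$. Otherwise replace 1 by $b$ and then $a$ by 1. This gives a path from $y$ to $y^*$ of at most $2d$ steps. Its sets are distinct and lie in $y\cup y^*\cup\{1\}$.
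4. Each step changes the indicator vector by $\pm(e_v-e_1)$ for some $v$, and the changes on all paths sum to zero. So for each $v$ we can pair the steps $S+1\to S+v$ at random with the steps $S'+v\to S'+1$. Join each pair by an independent chain with $(a,b)=(1,v)$.

The private sets of the gadget are all sets on the paths and all private sets of the chains. State 0 of a chain uses the initial sets of its two steps, and state 1 uses their final sets. Hence the gadget has two states.

- *Off:* take the columns of step 2 and all chains in state 0. These use each private set once.
- *On:* take the columns of step 1 and all chains in state 1. These use each private set and each member of $Z$ once.

There are at most $5n^3$ chains, and so at most $n^6$ private sets and $n^6$ columns. The construction commutes with the permutations of the runs that fix run 1.

**Lemma 6.** *For every such $Z$, statements* (a)–(c) *of Lemma 5 hold for the gadget, with the members of $Z$ in place of the end sets.*

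**Proof.** Let $\kappa(y,W)$ be the probability that the path from $y$ to a uniform target visits $W$. The row sums of $\kappa$ are at most $2d+1$. Its column sums depend only on whether $1\in W$, so they are at most $q(2d+1)$. A source takes each value with probability at most $1/N'$. This proves (a) for the sets on paths. By Lemma 3(b), these sets lie in $\mathcal V_0$ except with negligible probability.

Consider two paths, from $y$ to $y^*$ and from $y_1$ to $y_1^*$. Let $W$ be the set at a given position of the second. We first bound $|W\cap y|$.

- If $y$ and $y_1$ come from different columns, then $y$ is independent of $W$.
- Otherwise $W\cap y\subset(y_1^*\cap y)\cup\{1\}$, and $y_1^*$ is independent of $y$.

Each of $y$ and $y_1^*$ contains $j$ given runs with probability at most $\theta^j$. In both cases, therefore,
$$\Pr(|W\cap y|>0.9d)\le\binom d{\lceil0.8d\rceil}\theta^{0.8d}\le(1.65\,\theta^{0.8})^d .$$
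This is negligible, since $\theta=1/(q-1)\le1/2$ and $1.65\cdot2^{-0.8}<1$.

Given $y$ and the second path, $y^*$ is uniform either on $\mathcal V$ or on the sets disjoint from $y_1^*$. The first path can visit $W$ only if $y^*\supset W\setminus(y\cup\{1\})$. When $|W\cap y|\le0.9d$, this has probability at most $\theta^{0.1d-1}$. So the paths are disjoint except with negligible probability.

The columns of steps 1 and 2 are independent and are covered by Lemma 3. Finally, expose the chains one at a time and apply Lemma 5. ∎

### A.4. The absorber

**Lemma 7.** *The reserve can be chosen so that the conclusion of Lemma 4 holds, $\|\Pi1_{\mathcal R}\|_2\le1$, and there are a family $\mathcal P\subset\mathcal V_0\setminus\mathcal R$ and a collection $\mathcal C$ of at most $N$ columns with the following properties.*

(a) *No column of $\mathcal C$ shares a union with $H$. For every regular $\mathcal L\subset\mathcal R$, including the empty family, $\mathcal P\cup\mathcal L$ can be partitioned into columns of $\mathcal C$, no two of which clash.*

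(b) *$|\mathcal P\cup\mathcal R|\le n^{-70}N$. For every $A\in\mathcal V$, the $u_A$-probability that a level set other than $A$ lies in $\mathcal P\cup\mathcal R$ is at most $n^{-70}$.*

(c) *For every $A\in\mathcal V_0$, the $\pi_A$-probability of a clash with some column of $\mathcal C$ is at most $1/8$.*

**Proof.** *Tokens.* The *weight* of a list is the sum of its indicator vectors, modulo multiples of $1_{[n]}$. A list is regular exactly when its weight is zero. Put $t_1=de_1$ and $t_v=e_v-e_1$ for $v\ge2$. Then for $A\in\mathcal V$,
$$1_A=t_1+\sum_{v\in A\setminus\{1\}}t_v,\qquad1_{[n]}=qt_1+\sum_{v\ge2}t_v.\tag{7}$$

We define random lists of weight $\pm t_v$, called *tokens*.

- For $v\ge2$, take a uniform column in which 1 and $v$ lie in different level sets. Replacing 1 by $v$ in the level set of 1 gives weight $t_v$. Replacing $v$ by 1 in the level set of $v$ gives weight $-t_v$.
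- For $t_1$, take a uniform $A\in\mathcal V$, together with independent tokens of weight $-t_v$ for $v\in A\setminus\{1\}$.
- For $-t_1$, take a uniform partition into $d$-sets of the complement of a uniform $A$, together with independent tokens of weight $t_v$ for $v\in A\setminus\{1\}$.

A token has at most $2n$ sets, which we call its private sets. They are distinct except with negligible probability.

*Lists.* With probability $1-o(1)$ we have $|\mathcal R|\le2pN$. Let $K$ be a power of two with $2pN\le K<4pN$. For each $v\in[n]$ take a copy of the network in (T6). Attach to each vertex $w$ of network $v$ independent tokens $w^+$ and $w^-$ of weights $t_v$ and $-t_v$. Form the following lists.

- (L1) The list $w^+\cup w^-$ for each vertex $w$, and $w^+\cup w_1^-$ for each arc $w\to w_1$.
- (L2) For each $x\in\mathcal R$, the set $x$ together with the token $w^-$ of one input of network $v$, for every $v\in x\cup\{1\}$.
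- (L3) A further $\lfloor K/q\rfloor$ lists. Each consists of the tokens $w^+$ of $q$ outputs of network 1 and of one output of every other network.

No input or output is used twice in (L2) and (L3). By (7) all these lists are regular, and each has at most $5n^2$ members. Give each list a gadget, using fresh randomness. Call the tokens and gadgets *units*. There are at most $12n^2K\le n^3pN$ of them. Let $\mathcal P$ consist of all their private sets, and $\mathcal C$ of all gadget columns. The size bounds in the lemma follow.

*Absorption.* Suppose $\mathcal L\subset\mathcal R$ covers each run $k$ times, so that $|\mathcal L|=kq$. Select the lists (L2) for $x\in\mathcal L$, and $k$ of the lists (L3). They use $kq$ inputs and $kq$ outputs of network 1, and $k$ inputs and $k$ outputs of every other network. Join these by vertex-disjoint paths. Select the lists (L1) of the arcs on these paths and of the vertices off them.

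Every token now lies in exactly one selected list. Turn the selected gadgets on and all others off. The resulting columns use each member of $\mathcal P\cup\mathcal L$ once. It remains to exclude repeated sets and shared unions, and to verify the probability bounds.

*Choice of the reserve.* The law of the (L2) gadget for $x$ depends only on $x$, and is defined for every $x\in\mathcal V$. Its average over $x\in\mathcal V$ is invariant under the permutations fixing run 1. The law of any other unit is invariant under the permutations fixing 1 and one further run. Under such a group, the orbit of a set $U$ with $d\le|U|\le n-d$ has size at least $N_U/n^2$.

Hence, under each of these invariant laws, a given $d$-set is private with probability at most $n^8/N$, and a given $U$ is a union of some column with probability at most $N_U^{-1+o(1)}$. By Lemma 3(c), a clash with a given column has probability at most a negligible multiple of $1/N$.

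We claim that with probability $1-o(1)$ the reserve satisfies, for all $A,W\in\mathcal V$, all columns $Y$ and all units $b$,
$$\begin{gathered}\sum_a\Pr(W\text{ is private in }a)\le n^{-80},\qquad\sum_a\Pr(\text{a column of }a\text{ clashes with }Y)\le n^{-80},\\ \sum_{B\in\mathcal R}\Pr(B\text{ is private in }b)\le n^{-80},\qquad\sum_{B\in\mathcal R}P(A,B)\le n^{-80}.\end{gathered}\tag{8}$$
Here $a$ ranges over the units, and the probabilities are conditional on $\mathcal R$.

Indeed, the units other than (L2) gadgets contribute at most $n^{11}p$ to each of the first two sums. What remains of each sum in (8) is a sum over $\mathcal R$ of fixed negligible terms, by Lemma 6 and the preceding bounds. Its expectation is at most $n^8p$. So (T1) applies. There are $O(n^n)$ inequalities, counting the (L2) gadgets for all possible $x$, and the claim follows.

Since $\mathcal V_0$ is regular, $E\Pi1_{\mathcal R}=0$. Therefore $E\|\Pi1_{\mathcal R}\|_2^2\le p\operatorname{tr}\Pi\le pn$. We can now fix a reserve with all the stated properties, and fix the distributions $\pi_A$.

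*The local lemma.* There is one independent variable for each token and one for the fresh randomness of each gadget. Call two units *near* if they depend on a common variable. A list contains at most $2n$ tokens, and a token lies in at most four lists. So each unit is near at most $15n$ units.

For each unit, define the bad event that at least one of the following occurs:

- two of its private sets coincide;
- one of its private sets lies outside $\mathcal V_0\setminus\mathcal R$;
- two of its columns in the same state clash;
- one of its columns shares a union with $H$.

For each pair of distinct units, define the bad event that they have a common private set or clashing columns.

By (8) and Lemmas 3(b) and 6, the event for a single unit has probability at most $2n^{-80}$. In a near pair, at least one unit is a gadget. Conditioning on all tokens and on the other unit, we see from Lemma 6 that the event for such a pair has negligible probability. The units in any other pair are independent, so by (8) those pairs containing a given unit contribute at most $2n^{6-80}$ in total.

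Thus the bad events involving a given unit have total probability at most $n^{-70}$. Apply (T3) with $x(B)=2\Pr(B)$, and condition on no bad event occurring. Then (a) holds. Moreover, the conditioning multiplies the expectation of any nonnegative function of $n$ units by at most $2^n$.

*The bounds in (b) and (c).* Fix $A$, and let $f_a$ denote either
$$(q-1)\sum_{W\text{ private in }a}P(A,W)\qquad\text{or}\qquad\pi_A(\text{clash with a column of }a).$$
Every value of $f_a$ is at most a negligible $\varepsilon$, by (6) in the second case. Before conditioning, $\sum_aEf_a\le n^{-79}$ by (8).

Expand $(\sum_af_a)^n$. Each successive factor either belongs to one of at most $15n^2$ units near an earlier one, or is independent of all earlier factors. Hence
$$E\Bigl(\sum_af_a\Bigr)^n\le(n^{-79}+15n^2\varepsilon)^n\le(2n^{-79})^n .$$
After conditioning, Markov's inequality gives $\sum_af_a\le16n^{-79}$ except with probability $4^{-n}$. A union bound over the at most $2N$ choices, together with the last inequality of (8), proves (b) and (c). ∎

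### A.5. Covering almost all remaining sets

Put $\mathcal G=\mathcal V_0\setminus(\mathcal P\cup\mathcal R)$, so that $|\mathcal V\setminus\mathcal G|\le2n^{-70}N$. Call a column *legal* if all its level sets lie in $\mathcal G$. By Lemmas 3(b) and 7(b),
$$u_A(\text{not legal})\le2n^{-70}\qquad(A\in\mathcal G).\tag{9}$$

**Lemma 8.** *There is a probability distribution $\mu\le2u$ on legal columns such that the law $\nu$ of a random level set satisfies $\bigl||\mathcal G|\nu(A)-1\bigr|\le\varepsilon$ for all $A\in\mathcal G$, where $\varepsilon$ is negligible.*

**Proof.** For a function $w$ on columns, let $\partial w(A)=E_{u_A}w$. Each column covers each run once, so $\partial w\perp E_1$.

We first show that every $f\perp E_1$ equals $\partial w_f$ for some $w_f$ with $\|w_f\|_\infty\le5n^2\|f\|_\infty$. Write $f=\bar f+f'$, where $\bar f$ is constant and $f'\in\bigoplus_{j\ge2}E_j$. By (T2) and the Cauchy–Schwarz inequality,
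$$\|P^tf'\|_\infty^2\le\|f'\|_\infty^2\sum_{j\ge2}\frac{(n\theta^{2t})^j}{j!}.$$
Use this when $n\theta^{2t}\le1$, and use $\|P^tf'\|_\infty\le\|f'\|_\infty$ otherwise. We get $\|P^tf'\|_\infty\le n\theta^{2t}\|f'\|_\infty$ for all $t\ge0$. Therefore
$$\phi=\bar f/q+\sum_{t\ge0}(-P/\theta)^tf'$$
satisfies $\|\phi\|_\infty\le5n\|f\|_\infty$ and $\phi+(q-1)P\phi=f$. We may take $w_f(Y)=\sum_{A\in Y}\phi(A)$.

Next we find a function $g\perp E_1$ close to $1_{\mathcal G}$. Every $\psi\in E_1$ satisfies $\|\psi\|_\infty\le\sqrt{n/N}\|\psi\|_2$. So the map $\psi\mapsto\Pi(1_{\mathcal G}\psi)$ on $E_1$ is within $1/2$ of the identity in operator norm. Both $\mathcal V_0$ and $\mathcal P$ are regular, so $\Pi1_{\mathcal G}=-\Pi1_{\mathcal R}$. Hence some $\psi\in E_1$ with $\|\psi\|_2\le2$ makes $g=1_{\mathcal G}(1+\psi)$ orthogonal to $E_1$. Here $\|\psi\|_\infty$ is negligible.

Let $\ell$ be the indicator of the legal columns, and define
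$$f_0=g-\partial\ell,\qquad f_{i+1}=f_i-\partial(\ell w_{f_i}).$$
Each $f_i$ is supported on $\mathcal G$ and orthogonal to $E_1$. By (9), $\|f_0\|_\infty\le3n^{-70}$ and $\|f_{i+1}\|_\infty\le\|f_i\|_\infty/2$. Thus $w=\ell(1+\sum_iw_{f_i})$ equals $1+o(1)$ on legal columns, and $\partial w=g$. Take $\mu$ proportional to $wu$. Then $\mu\le2u$, and $\nu$ is proportional to $g$. ∎

**Lemma 9.** *There is a pair-estimable collection $\mathcal F$ of legal columns that covers all but a negligible fraction of $\mathcal G$, shares no union with $H$, and has no clash with $\mathcal C$. Moreover, $\pi_A(\text{clash with }\mathcal F)\le1/8$ for every $A\in\mathcal V_0$.*

**Proof.** Order the level sets of each column at random, so that $\mu$ is an exchangeable law on $\mathcal G^q$. Put $\rho=\mu/\nu^{\otimes q}$ and $\beta=8N\theta^{d/2}$. We have $\nu\ge1/(2N)$ on $\mathcal G$. By (3), the marginal $\mu_k$ on $k$ coordinates is at most $2N^{-1}\theta^{(k-1)d/2}$. Hence
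$$\mu_k\le\beta^{k-1}\nu^{\otimes k},\tag{10}$$
with equality for $k=1$.

*An entropy bound.* Draw $t$ independent *planted* columns from $\mu$, and shuffle their level sets uniformly into a sequence $Z\in\mathcal G^{tq}$. Let $L_t$ be the density of $Z$ with respect to $\nu^{\otimes tq}$. Let $D_t=E\log L_t(Z)\ge0$ be its relative entropy, with $D_0=0$.

Let $I$ be the ordered tuple of positions of a specified planted column, and let $Z_{-I}$ be the sequence with those positions removed. By Bayes' formula,
$$\Pr(I\mid Z)=\frac{\rho(Z_I)\,R}{(tq)_q},\qquad\text{where }R=R(I,Z)=\frac{L_{t-1}(Z_{-I})}{L_t(Z)}.\tag{11}$$
It follows that $E\log R=D_{t-1}-D_t$ and $E(1/R)\le E\rho(Z_J)$. Here $J$ is a uniform ordered $q$-tuple of distinct positions, independent of the rest.

Condition on which planted column occupies each position of $J$, and suppose that $s$ different columns occur. By (10), $Z_J$ has density at most $\beta^{q-s}$ with respect to $\nu^{\otimes q}$. So the conditional mean of $\rho(Z_J)$ is at most $\beta^{q-s}$. Each successive position of $J$ falls in a column already met with conditional probability at most $q/t$. Hence
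$$E(1/R)\le(1+\beta q/t)^q\le e^{\beta q^2/t}.\tag{12}$$
Jensen's inequality now gives $D_t-D_{t-1}\le\beta q^2/t$. Thus $D_t\le\beta q^2n$ for $t\le N$.

Let $\xi=\max(\beta q^2n/N,\varepsilon,\tau)$, which is negligible, and let $r_0=\lceil\sqrt\xi N/q\rceil$. By telescoping, some $r\in(r_0,2r_0]$ has
$$D_{r-1}-D_r\le D_{r_0}/r_0\le q\sqrt\xi .$$
Fix $t=r$ and $M=rq$, so that $\sqrt\xi N\le M\le3\sqrt\xi N$. By (12), $E(\log R+1/R-1)$ is negligible. The integrand is nonnegative, and it exceeds $1/e$ when $R>e$. So $\Pr(R>e)$ is negligible.

*A coupling.* By (T4), $Z$ can be coupled with $M$ independent draws from $\nu$ so that the expected fraction of disagreements is at most $\xi^{1/4}$. Those draws can be coupled, one at a time, with a uniform sample $T$ without replacement from $\mathcal G$. Each disagreement then has probability at most $\varepsilon+M/|\mathcal G|$. So $Z$ and $T$ disagree in a negligible expected fraction of positions. We take $T$ to be conditionally independent, given $Z$, of the positions of the planted columns.

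Order $\mathcal G$ uniformly at random and cut it into $\lfloor|\mathcal G|/M\rfloor\le\xi^{-1/2}$ segments of length $M$. For each segment $T$, independently draw $Z$ and its planted columns from their conditional law given $T$. Within one segment, the planted columns are still independent with law $\mu$.

Discard a planted column if $Z_I\ne T_I$ or $R(I,Z)>e$. The surviving columns have no level set in common. By (11), given the ordering of $\mathcal G$, a specified planted column occupies $I$ and survives with probability at most
$$e\rho(T_I)/(M)_q.\tag{13}$$

*Shared unions.* Take two specified planted columns in different segments. Any $2q$ positions of the ordering hold a given tuple with probability at most $(|\mathcal G|-2q)^{-2q}$. This is at most twice its $\nu^{\otimes2q}$-probability. By (13) and conditional independence, the two columns survive and clash with probability at most
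$$2e^2(\mu\otimes\mu)(\text{clash})\le4e^2\tau/N .$$
Two planted columns in the same segment clash with probability at most $2\tau/N$. A planted column clashes with $\mathcal C$ with probability at most $2\tau$. It shares a union with $H$ with negligible probability.

Discard all columns involved in these events, and let $\mathcal F$ be what remains. There are at most $N$ planted columns, so the expected uncovered fraction of $\mathcal G$ is negligible. With probability at least $1/2$, the uncovered fraction is at most twice its expectation.

Finally, fix $A\in\mathcal V_0$ and a segment. By (6), the values $\pi_A(\text{clash with }Y)$ for its planted columns $Y$ are at most $\tau$ and have mean at most $2\tau/N$. They are independent. By (T1), with probability $1-o(1)$ their sum is at most $4r\tau/N+n^2\tau$ for all $A$ and all segments. Summing over the segments gives at most $4\tau+n^2\sqrt\xi<1/8$. ∎

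### A.6. Covering the leftover

Let $\mathcal B\subset\mathcal G$ be the family not covered by $\mathcal F$.

**Lemma 10.** *One can choose columns $Y_A$ in the support of $\pi_A$, for $A\in\mathcal B$, so that no two have a common union and none clashes with $\mathcal C\cup\mathcal F$.*

**Proof.** For $\mathcal S\subset\mathcal V$, let $P_{\mathcal S}$ be the corresponding principal submatrix of $P$. For even $t\ge2$, (T2) gives
$$\|P_{\mathcal S}\|^t\le\operatorname{tr}P_{\mathcal S}^t\le\frac{|\mathcal S|}N\operatorname{tr}P^t\le\frac{|\mathcal S|}N(1+\theta^t)^n\le\frac{|\mathcal S|}Ne^{3d/2^t}.$$
Taking $t$ to be a large constant shows that $\|P_{\mathcal S}\|$ is negligible whenever $|\mathcal S|/N$ is.

For $A\in\mathcal B$, let class $A$ consist of the columns in the support of $\pi_A$ that do not clash with $\mathcal C\cup\mathcal F$. It has $\pi_A$-mass at least $3/4$. Join two columns of different classes if they have a common union. A common level set of two such columns must lie in $\mathcal R$, since $\mathcal B\cap\mathcal R=\emptyset$.

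Suppose the lemma fails, and take $J\subset\mathcal B$ and $T$ from (T5). Let $\mathcal W$ be the family of level sets of columns of $T$ that lie in $\mathcal R$, so that $|\mathcal W|\le2q|J|$. Every column in a class of $J$ uses a member of $\mathcal W$ or clashes with a column of $T$. By (5) and (6),
$$\frac34|J|\le N^{o(1)}\sum_{A\in J,\,W\in\mathcal W}P(A,W)+2|J|\tau\le\Bigl(N^{o(1)}\sqrt{2q}\,\|P_{J\cup\mathcal W}\|+2\tau\Bigr)|J| .$$
But $|J\cup\mathcal W|/N$ is negligible, so the bracket is negligible. This is a contradiction. ∎

### A.7. Proofs of the theorems

**Proof of Theorem 2.** For $q=2$, the $d$-sets that are not unions of $H$ come in complementary pairs. Add each pair as a column.

Let $q\ge3$. Take $\mathcal F$ and the columns $Y_A$, and let $\mathcal L$ be the unused part of $\mathcal R$. Then $\mathcal V_0$ is the disjoint union of $\mathcal P$, $\mathcal L$ and the level sets of these columns. Since $\mathcal V_0$, $\mathcal P$ and every column are regular, so is $\mathcal L$. Lemma 7(a) partitions $\mathcal P\cup\mathcal L$ into columns.

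Every member of $\mathcal V_0$ has now been used exactly once. By Lemmas 7, 9 and 10, no two new columns clash, and none shares a union with $H$. ∎

**Proof of Theorems 1 and 3.** A $q_j$-level column has $\binom{q_j}{q_j/q_i}$ unions of size $d_i$ if $q_i\mid q_j$, and none otherwise. In a pair-estimable design all these unions are distinct. This gives (2).

Conversely, proceed in the order $i=l,l-1,\ldots,1$. Apply Theorem 2 with $q=q_i$ to the columns already chosen. It supplies exactly $m_i^*$ new columns, of which we keep $m_i$. Theorem 1 is the case $l=1$. ∎

**Proof of Theorem 4.** Again proceed in the order $i=l,\ldots,1$, and drop the index $i$. Let $H$ be the design built so far, which is equidistant within each level size. In (a), $H$ is empty. Let $\mathcal M$ consist of the $m^*$ columns supplied by Theorem 2.

The design $\mathcal M$ is equidistant. Indeed, all pairs of runs lie in equally many $d$-sets. Also, the number of $d$-element unions of a column of $H$ that contain a given pair depends only on the level size and on whether the two runs agree in that column. This settles the case $m=m^*$.

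Otherwise write $m(d-1)=\lambda(n-1)+s$ with $0\le s<n-1$. In (b), $s=0$. Since $n(d-1)$ and $n(n-1)$ are even, $ns$ is even, so there is an $s$-regular graph on $[n]$. We aim for coincidence number $\lambda+1$ on its edges and $\lambda$ on all other pairs.

*Switches.* For distinct runs $a,b,i,j$, let $C(a,b;i,j)$ be the sum of $(e_b-e_a)(e_i-e_j)'$ and its transpose. Choose such a quadruple uniformly, and then a uniform $(d-2)$-set $S$ avoiding it.

- For $q\ge3$, a *switch* is a chain with runs $a,b$ from $S+i$ to $S+j$. Passing from state 0 to state 1 changes the coincidence matrix of its $t$th column by $(e_b-e_a)(1_{S_{t-1}}-1_{S_t})'$ plus the transpose. The total change is $C(a,b;i,j)$.
- For $q=2$, state 0 of a switch consists of the two columns through $S+i+a$ and $S+j+b$, and state 1 interchanges $a$ and $b$. The total change is $2C(a,b;i,j)$.

Take $n^{20}$ independent switches. Each of their columns is uniformly distributed. With probability $1-o(1)$, all of the following hold:

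- each state of each switch is pair-estimable;
- different switches share no union, in any states;
- no switch shares a union with $H$ or clashes with $\mathcal M$.

For $q\ge3$ this follows from Lemmas 3 and 5 and from (6). For $q=2$ there are no composite unions, and only $\binom n{\lfloor d/2\rfloor}N^{o(1)}\le e^{-cd}N$ of the $d$-sets are unions of $H$.

Delete from $\mathcal M$ every column that shares a level set with either state of some switch, and call the rest $\mathcal M'$. Each switch deletes at most $n^2/2$ columns. Any part of $\mathcal M'$, together with $H$ and any choice of states, is pair-estimable.

*An approximate solution.* For a column $Y$, let $\Delta(Y)$ be the vector of its coincidence indicators, each reduced by $(d-1)/(n-1)$. Then $\sum_{\mathcal M}\Delta=0$. By symmetry, all columns of $\mathcal M$ have the same probability of deletion. So $\sum_{\mathcal M'}\Delta$ has mean zero. The same is true of the sum of $\Delta$ over all switches in state 0.

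Changing one switch changes each coordinate of either sum by at most $n^2$. By the bounded differences inequality, all coordinates of both sums have modulus at most $n^{13}$ with probability $1-o(1)$. Also, with probability $1-o(1)$, each quadruple occurs in at least $n^{16}/2$ switches. Fix switches with all these properties.

Take every switch in state 0. We need $m'$ more columns, and the assumed range of $m$ gives $0\le m'\le|\mathcal M'|$. Consider the nonempty polytope of $x\in[0,1]^{\mathcal M'}$ satisfying
$$\sum_Yx_Y=m',\qquad\sum_Yx_Y\Delta(Y)=\frac{m'}{|\mathcal M'|}\sum_{Y\in\mathcal M'}\Delta(Y).$$
A vertex has at most $n^2$ fractional coordinates. Round them while keeping their sum. This gives $m$ columns in all. Let $\Omega$ be the target coincidence matrix minus the present one. It is a symmetric integer matrix with zero diagonal and zero row sums. Its entries have modulus at most $2n^{13}+n^2+1$.

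If $q=2$, code the levels as 0 and 1. Since $md$ is even, the rows with odd sum can be paired. For each pair $(a,b)$, take a switch with these runs, interchange $a$ and $b$ in its first column only, and leave that switch alone afterward. The four columns of a switch are distinct, so pair-estimability is kept. All Hamming distances are now even. So is the target distance $md/(n-1)$, and hence $\Omega$ is even. For every $q$, the entries of $\Omega$ now have modulus at most $3n^{13}$.

*Exact correction.* Clear the entries $(a,i)$ of $\Omega$ with $3\le a<i$ by multiples of $C(1,a;i,2)$. Then $\Omega_{1i}=-\Omega_{2i}$ for $i\ge3$. Clear these entries for $i\ge4$ by multiples of $C(2,1;i,3)$. What remains is supported on $\{1,2,3\}$ and has zero diagonal and zero row sums, so it vanishes.

Thus $\Omega$, or $\Omega/2$ when $q=2$, is a sum of at most $2n^2\cdot3n^{13}$ matrices $C(a,b;i,j)$. A change of sign only reorders the quadruple. Since $6n^{15}<n^{16}/2-n$, there are enough unused switches of each kind. Moving them to state 1 produces the target exactly. Optimality follows from Lemma 1. ∎
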